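\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\mathrm{Tr}}

\title{A Sharp Threshold for Inference in Gaussian Regression\\ with Estimated Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear regression with $n$ observations, $p$ covariates and $q$ affine constraints that are themselves estimated in an external study. Errors are Gaussian with known variances, $p/n\to\alpha$, $q/p\to\gamma\in(0,1)$, and the constraint matrix has bounded norm and a limiting spectrum. Exact constraints lower the dimension from $p$ to $p-q$. We show that, for uniformly valid inference, estimated constraints with a uniformly random orientation lower it to $p/\alpha_*$, where $\alpha_*-1$ is the $\chi^2$ divergence between two explicit spectral measures. For $p>n$ we construct a confidence interval for a contrast that is valid in finite samples for every design, constraint matrix and coefficient vector. If $1<\alpha<\alpha_*$, its length is $\mathcal O_{\PP}(n^{-1/2})$ for bounded coefficient vectors and any design whose $n$ singular values are at least of order $\sqrt n$. Neither sparsity nor the design covariance is used. If $\alpha>\alpha_*$, every valid interval for a contrast outside the row space of the design is unbounded with non-vanishing probability at the zero coefficient vector. For isotropic Gaussian designs and an exactly known right-hand side, we also find the exact asymptotic minimax risk over Euclidean balls.
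\end{abstract}

{\small\noindent\textbf{Keywords:} Constrained linear regression; Errors in variables; Minimax risk; Phase transition; Proportional asymptotics; Reference population.}

\section{Introduction}
\subsection{Motivation}

This paper asks how much a regression analysis can gain from constraints that have been measured with error. Sankaranarayanan et al.\ (2025) proposed to sharpen estimates of genetic effects $\bbeta^*$ by imposing equations $A\bbeta^*=\bs c$, which record the genetic covariances between a trait and $q$ proteins. They computed the resulting minimax risk and derived asymptotically normal estimators. Their theory takes $A$ and $\bs c$ as known. In their application both are estimated from a reference population that is smaller than the target sample, and they name estimated constraints as the next problem. They also leave open $\sqrt n$ inference when $p>n$ and the covariance $\Sigma$ of the covariates is unknown.

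The two questions are linked. Exact constraints remove $q$ parameters, so least squares needs no knowledge of $\Sigma$ as soon as $n+q>p$. An estimated constraint matrix instead brings in $pq$ nuisance parameters. When the reference sample size is comparable to $p$, its noise is as large as its signal in operator norm, and the true vector violates the estimated equations by a non-vanishing amount. It is then unclear how many observations such constraints can replace.

We answer this in a Gaussian model with known noise levels. Our results are the following.
\begin{itemize}
\item[(i)] We give a confidence interval whose finite-sample coverage holds for every design, every $A$ and every $\bbeta^*$ (Proposition \ref{prop:cover}).
\item[(ii)] For constraints with a uniformly random orientation, we find the critical aspect ratio $\alpha_*$. Below it, this interval has $n^{-1/2}$ length for non-degenerate designs and bounded effects. Above it, no uniformly valid interval is even bounded with probability tending to one at $\bbeta^*=\bs0$, unless the design alone identifies the contrast (Theorem \ref{thm:main}). The threshold does not depend on the design.
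\item[(iii)] For isotropic Gaussian designs and known $\bs c$, we find the exact asymptotic minimax risk over a ball (Theorem \ref{thm:risk}).
\end{itemize}
One density $g$ governs both (ii) and (iii). In the simplest example, where the entries of $A$ are independent and measured with reliability $\varrho$, the condition $n+q>p$ becomes
$$n+\varrho^2q>p .$$

\subsection{Literature}

Without constraints, Kong and Valiant (2018) and Chen et al.\ (2024) obtained consistent estimators of functionals when $p>n$ and $\Sigma$ is unknown. Lu (2026) found the minimax rate for a linear functional, given bounds on $\|\bbeta^*\|$ and on the eigenvalues of $\Sigma$, and showed that it is polynomially slower than $n^{-1/2}$. Some additional information is therefore needed for the parametric rate. The unconstrained counterpart of Theorem \ref{thm:risk} is due to Dicker (2016).

Estimated constraints form an errors-in-variables model. The classical corrections (Fuller, 1987) and the theory of many instruments (Bekker, 1994) keep the number of coefficients fixed, while Belloni et al.\ (2017) assume sparsity. Gleser and Hwang (1987) and Dufour (1997) showed that valid confidence sets in such models are unbounded with positive probability. We use their argument, and determine when this probability can tend to zero. Removing incidental parameters by rotational invariance follows Moreira (2009).

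Our lower bound uses the truncated second moment method, as in Perry et al.\ (2018). When $A$ has independent Gaussian entries, our threshold agrees with the detection threshold for a spiked covariance matrix (Baik et al., 2005; Onatski et al., 2013), applied to the kernel of the design. For a general spectrum the likelihood is a spherical integral of full rank. We control it through convexity and the Markov--Krein correspondence (Kerov, 1998), without evaluating it. The density $g$ is an eigenvector overlap of the kind studied by Ledoit and P\'ech\'e (2011) and Vallet et al.\ (2012), and formula (\ref{eq:m0}) belongs to that literature. Its role as a threshold for inference is, to our knowledge, new. Correcting bias by a divergence follows Bellec and Zhang (2021, 2023).

\subsection{Notations}

Vectors are bold, and $\|\cdot\|$ is the Euclidean or operator norm. We write $X^+$ for the Moore--Penrose inverse and $\mathcal W_1$ for the Wasserstein distance of order one. Functions of a symmetric matrix act on its eigenvalues. An event holds with high probability (w.h.p.) if its probability tends to one. Convergence of random measures means weak convergence in probability.

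\subsection{Organization}

Section \ref{s:setup} gives the model and Section \ref{s:methods} the procedures. The results are stated in Section \ref{s:theory} and discussed in Section \ref{s:disc}. All proofs are in Appendix \ref{app}.

\section{Setup}\label{s:setup}

Let $X\in\R^{n\times p}$ be the design matrix and let $A\in\R^{q\times p}$, with $q<p$, be an unknown constraint matrix. We observe $X$ and
\begin{equation}\label{eq:model}
\bs y=X\bbeta^*+\sigma\bs\epsilon,\qquad \hat A=A+W,\qquad \hat{\bs c}=A\bbeta^*+\eta\bs w .
\end{equation}
The entries of $\bs\epsilon$ are $\mathcal N(0,1)$ and those of $W$ and $\bs w$ are $\mathcal N(0,1/p)$. All are independent of each other and of $X$. The constants $\sigma>0$ and $\eta\ge0$ are known, and $\eta=0$ means that $\bs c=A\bbeta^*$ is known exactly. The target of inference is $\bs v^T\bbeta^*$ for a given unit vector $\bs v$.

The model for $\hat A$ arises from a reference population as follows. Let $\tilde X\in\R^{N\times p}$ hold the reference genotypes, with $\tilde\Sigma=\tilde X^T\tilde X/N$ invertible. Let the protein levels be $Y=\tilde XB+E$, standardized so that $E$ has independent standard normal entries. Genetic covariances in this population are the entries of $A\bbeta^*$ with $A=B^T\tilde\Sigma$. Given $\tilde X$, the estimate $\hat A=Y^T\tilde X/N$ has independent $\mathcal N(\bs0,\tilde\Sigma/N)$ errors in its rows. Taking $\tilde\Sigma^{1/2}\bbeta^*$ as the parameter and multiplying the constraints by $\sqrt{N/p}$ gives the second equation of (\ref{eq:model}). The target population need not share the linkage disequilibrium of the reference. The independent error in $\hat{\bs c}$ is a modelling assumption.

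Throughout, $T=\hat A^T\hat A$. For a Borel set $B$ and a unit vector $\bs x$, define
$$\hat\rho(B)=\tfrac1p\Tr\,1_B(T),\qquad \hat\rho_{\bs x}(B)=\bs x^T1_B(T)\bs x .$$

\section{Methods}\label{s:methods}
\subsection{Inference in High Dimension ($p>n$)}\label{s:inf}

The regression sample says nothing about the component of $\bbeta^*$ in $K=\ker X$, so this component must come from the constraints. Let the columns of $Q$ be an orthonormal basis of $K$. Take a polynomial $\phi$ of degree $d\ge1$, a shift $\lambda$ and a polynomial $h$ of degree less than $d$. Put $\phi_\lambda=\phi+\lambda$ and
$$G_\lambda=Q\{Q^T\phi_\lambda(T)Q\}^{-1}Q^T,\qquad \hat\nu_\lambda(B)=\tfrac1p\Tr\{1_B(T)G_\lambda\}.$$
The \emph{calibrated estimator} is
\begin{equation}\label{eq:est}
\hat\bbeta=X^+\bs y+G_\lambda\big\{h(T)\hat A^T\hat{\bs c}-\phi_\lambda(T)X^+\bs y\big\},
\end{equation}
where $(\lambda,h)$ solves the polynomial identity $\mathcal H_\lambda h=\phi_\lambda$, with
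\begin{equation}\label{eq:cal}
\mathcal H_\lambda h(x)=\Big(x-\frac qp\Big)h(x)-\int t\,\frac{h(x)-h(t)}{x-t}\,d\hat\rho(t)+\int t\,h(t)\frac{\phi(x)-\phi(t)}{x-t}\,d\hat\nu_\lambda(t).
\end{equation}
This is a system of $d+1$ equations in $d+1$ unknowns, and it involves only $X$ and $\hat A$. For monic $\phi$ of degree one it gives $h=1$ and $\phi_\lambda(x)=x-\{q-\Tr(TG_\lambda)\}/p$. That is the usual correction for measurement error, adjusted for degrees of freedom. Higher degrees let the estimator use the whole shape of the spectrum.

For a positive integer $M$, call $(\phi,M)$ \emph{admissible} for the data if
\begin{equation}\label{eq:adm}
\|T\|\le M,\qquad Q^T\phi(T)Q\succeq M^{-1}I,
\end{equation}
and $\mathcal H_\lambda h=\phi_\lambda$ has a solution with $\lambda\in[0,M]$ and all coefficients of $h$ in $[-M,M]$. We then use the lexicographically smallest such solution in (\ref{eq:est}).

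List the pairs with rational $\phi$ as $(\phi^{(j)},M_j)$, $j\ge1$. Let $C_j\ge1$ be the constant of Proposition \ref{prop:cover} for the $j$th pair, and put
$$\kappa_j=2^{j+1}C_j/a,\qquad s=\sigma\|X^+\|+\eta/\sqrt p,$$
where $1-a\in(0,1)$ is the confidence level. For each admissible pair with $\kappa_j\le\sqrt p/2$, form the interval
\begin{equation}\label{eq:ci}
\bs v^T\hat\bbeta^{(j)}\pm2\kappa_j\big(s+\|\hat\bbeta^{(j)}\|/\sqrt p\big).
\end{equation}
At most $\log_2p$ pairs are examined. Let $\mathcal C$ be the shortest of these intervals, or $\R$ if there are none.

\subsection{Estimation of the Effect Vector}\label{s:ridge}

Suppose $\eta=0$. Let $\hat A_c=(I-\bs c\bs c^T/\|\bs c\|^2)\hat A$, with $\hat A_c=\hat A$ if $\bs c=\bs0$. Given a radius $\tau$ and a positive step function $\bar g$, define the \emph{spectral ridge estimator}
\begin{equation}\label{eq:ridge}
\hat\bbeta_{\bar g}=\big(X^TX+p\sigma^2\tau^{-2}\Gamma^{-1}\big)^{-1}X^T\bs y,\qquad\Gamma=\bar g(\hat A_c^T\hat A_c).
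\end{equation}
Each singular direction of the estimated constraints receives a finite penalty.

\section{Properties of Estimators}\label{s:theory}

The asymptotic results use two assumptions.

\begin{assumption}[Dimensions]\label{as:dim}
$p/n\to\alpha\in(0,\infty)$ and $q/p\to\gamma\in(0,1)$.
\end{assumption}

\begin{assumption}[Constraint Spectrum]\label{as:spec}
$A$ belongs to $\mathcal A=\{UA_0V:U,V\text{ orthogonal}\}$. Here $A_0$ is deterministic, $\|A_0\|\le C_0$ for a constant $C_0\ge1$, and the empirical spectral distribution of $A_0^TA_0$ converges weakly.
\end{assumption}

We say that $A$ is \emph{uniformly oriented} if $U$ and $V$ are independent Haar matrices, independent of everything else. The interval $\mathcal C$ does not use $A_0$.

Under these assumptions $\|T\|\le L:=(C_0+3)^2$ w.h.p. By Dozier and Silverstein (2007), $\hat\rho$ converges to a deterministic probability measure $\rho$ on $[0,L]$. Define
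\begin{equation}\label{eq:m0}
m(z)=\int\frac{d\rho(x)}{x-z},\qquad m_0(z)=\frac{-1}{z+1-\gamma+zm(z)} .
\end{equation}

\begin{lemma}\label{lem:null}
Under Assumptions \ref{as:dim} and \ref{as:spec}, $m_0$ is the Stieltjes transform of a probability measure $\rho_0$ on $[0,L]$. For any sequence of $A\in\mathcal A$ and unit vectors $\bs u$ with $A\bs u=\bs0$, we have $\hat\rho_{\bs u}\to\rho_0$. The density $g=d\rho_0/d\rho$ exists, and $0<g\le1/(1-\gamma)$ holds $\rho$-almost everywhere.
\end{lemma}

Thus $\rho$ describes how a typical direction spreads over the spectrum of $T$, and $\rho_0$ does so for a direction that the true constraints leave free. The critical ratio measures how well the two can be told apart:
$$\alpha_*=\int g^2\,d\rho=1+\chi^2(\rho_0\,\|\,\rho).$$

\noindent\textbf{Remark:} By (\ref{eq:m0}), $\alpha_*$ is determined by the limiting spectrum of the observed matrix $\hat A$. The means of $\rho$ and $\rho_0$ differ by $\lim\Tr(A_0^TA_0)/p$, so $\alpha_*>1$ whenever this limit is positive. Since $g$ is positive and integrates to one, $\alpha_*<1/(1-\gamma)$. The right side is the threshold for exact constraints.

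\subsection{Inference in High Dimension}

Coverage needs neither of the two assumptions.

\begin{proposition}\label{prop:cover}
For each $(\phi,M)$ there is a constant $C\ge1$, depending on nothing else, such that in model (\ref{eq:model}), for all $n,q<p$, all fixed $X,A,\bbeta^*$ and all unit vectors $\bs v$,
\begin{equation}\label{eq:L1}
\E\Big[|\bs v^T(\hat\bbeta-\bbeta^*)|\,1\{(\phi,M)\text{ is admissible}\}\Big]\le C\big(s+\|\bbeta^*\|/\sqrt p\big).
\end{equation}
Moreover, $\PP(\bs v^T\bbeta^*\in\mathcal C)\ge1-a$.
\end{proposition}

Our main result is that $\mathcal C$ has parametric length up to $\alpha_*$, and that no valid procedure goes further.

\begin{theorem}\label{thm:main}
Consider model (\ref{eq:model}) under Assumptions \ref{as:dim} and \ref{as:spec}, with $\alpha>1$. Let $X$ be any deterministic sequence of designs of rank $n$, and let $A$ be uniformly oriented.
\begin{itemize}
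\item[(a)] If $\alpha<\alpha_*$, $\liminf\lambda_{\min}(XX^T)/n>0$ and $\|\bbeta^*\|=\mathcal O(1)$, then $\mathcal C$ has length $\mathcal O_{\PP}(n^{-1/2})$.
\item[(b)] Suppose that $\alpha>\alpha_*$ and that $\bs v$ is not in the row space of $X$. Let $\mathcal C'$ be any interval, possibly depending on $A_0$, that covers $\bs v^T\bbeta^*$ with probability at least $1-a$ for every fixed $A\in\mathcal A$ and $\bbeta^*\in\R^p$. Then, at $\bbeta^*=\bs0$,
$$\liminf_{n\to\infty}\PP(\mathcal C'\text{ is unbounded})\ \ge\ (1-a)^2\sqrt{\frac{\alpha-\alpha_*}{\alpha-1}} .$$
\end{itemize}
\end{theorem}

\noindent\textbf{Remark:} No distribution is assumed for $X$, so part (a) allows discrete and correlated covariates such as genotypes. Part (b) is not explained by a lack of identification at the true parameter. If $A_0$ has rank $q$ and $\alpha_*<\alpha<1/(1-\gamma)$, then $X$ and $A$ almost surely have no common null vector for large $n$. The data cannot reliably distinguish this situation from one in which they do.

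The same threshold holds if the randomness is moved from the constraints to the design.

\begin{corollary}\label{cor:gauss}
Under Assumptions \ref{as:dim} and \ref{as:spec}, let the rows of $X$ be independent $\mathcal N(\bs0,\Sigma)$ with $\Sigma$ unknown. If $1<\alpha<\alpha_*$, then at $\Sigma=I_p$ the interval $\mathcal C$ has length $\mathcal O_{\PP}(n^{-1/2})$ for every sequence $A\in\mathcal A$ and every bounded sequence $\bbeta^*$. If $\alpha>\alpha_*$, and $\mathcal C'$ has unconditional coverage at least $1-a$ for all $\Sigma\succeq0$, $A\in\mathcal A$ and $\bbeta^*\in\R^p$, then at $\Sigma=I_p$ and $\bbeta^*=\bs0$,
$$\liminf_{n\to\infty}\ \sup_{A\in\mathcal A}\PP(\mathcal C'\text{ is unbounded})\ge(1-a)^2\sqrt{1-\alpha_*/\alpha}.$$
\end{corollary}

In one case the threshold has a closed form.

\begin{proposition}\label{prop:ex}
Suppose that $A_0$ has the limiting spectrum of a matrix with independent $\mathcal N(0,\theta/p)$ entries, $\theta>0$, and let $\varrho=\theta/(1+\theta)$ be the reliability of an entry of $\hat A$. Then
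$$g(x)=\frac1{1-\gamma\varrho+\varrho x},\qquad\alpha_*=\frac1{1-\gamma\varrho^2}.$$
\end{proposition}

Here $\alpha<\alpha_*$ is the limiting form of $n+\varrho^2q>p$. A constraint whose signal and noise have equal variance replaces one quarter of an observation.

\subsection{Estimation of the Effect Vector}

\begin{theorem}\label{thm:risk}
Consider model (\ref{eq:model}) under Assumptions \ref{as:dim} and \ref{as:spec}. Let $\eta=0$ and let $X$ have independent $\mathcal N(0,1)$ entries. For every $\tau>0$,
$$\lim_{n\to\infty}\ \inf_{\hat\bbeta}\ \sup_{A\in\mathcal A,\ \|\bbeta^*\|\le\tau}\E\|\hat\bbeta-\bbeta^*\|^2=R,$$
where $R$ is the unique positive solution of
\begin{equation}\label{eq:R}
R=\int\Big(\frac1{\tau^2g}+\frac1{\alpha(\sigma^2+R)}\Big)^{-1}d\rho .
\end{equation}
For each $\varepsilon>0$ there is a step function $\bar g$, depending on $\rho$, for which the maximum risk of (\ref{eq:ridge}) is at most $R+\varepsilon+o(1)$.
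\end{theorem}

\noindent\textbf{Remark:} The choice $g\equiv1$ in (\ref{eq:R}) gives the risk without constraints, and by Jensen's inequality $R$ is strictly smaller when $\alpha_*>1$. Exact constraints correspond formally to $g=1/(1-\gamma)$ on a set of mass $1-\gamma$ and $g=0$ elsewhere. For $\alpha<1$, letting $\tau\to\infty$ then returns the risk $\sigma^2(1-\gamma)\alpha/\{1-(1-\gamma)\alpha\}$ of Sankaranarayanan et al.\ (2025, Corollary 1). With estimated constraints $g>0$, and the same limit is $\sigma^2\alpha/(1-\alpha)$, the risk of ordinary least squares. The minimax gain therefore disappears as the bound on the effects is removed.

\section{Discussion}\label{s:disc}

In model (\ref{eq:model}), the value of estimated constraints is described by the density $g$. Its second moment determines when uniformly valid $\sqrt n$ inference is possible with $p>n$. In the isotropic case with known $\bs c$, its distribution determines the minimax risk.

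Several questions remain. The constants in (\ref{eq:ci}) are conservative, and we have not proved a limit law for the calibrated estimator. The case $\alpha=\alpha_*$ is not covered. Our impossibility results require coverage over all of $\R^p$, including configurations in which $X$ and $A$ share a null vector. They do not exclude consistent estimation above $\alpha_*$ under prior bounds such as those of Lu (2026). Finally, known structure in the singular vectors of $A$ could move the threshold, and the minimax risk for $\eta>0$ is open.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Baik, J., Ben Arous, G. and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33.
\item Bekker, P. (1994). Alternative approximations to the distributions of instrumental variable estimators. \emph{Econometrica} 62.
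\item Bellec, P. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49.
\item Bellec, P. and Zhang, C.-H. (2023). Debiasing convex regularized estimators and interval estimation in linear models. \emph{Ann. Statist.} 51.
\item Belloni, A., Chernozhukov, V. and Kaul, A. (2017). Confidence bands for coefficients in high dimensional linear models with error-in-variables. arXiv:1703.00469.
\item Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.
\item Dasgupta, S. and Gupta, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures Algorithms} 22.
\item Derezi\'nski, M., Liang, F., Liao, Z. and Mahoney, M. (2020). Precise expressions for random projections: low-rank approximation and randomized Newton. \emph{NeurIPS}.
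\item Dicker, L. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. \emph{Bernoulli} 22.
\item Dozier, R. and Silverstein, J. (2007). On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. \emph{J. Multivariate Anal.} 98.
\item Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. \emph{Econometrica} 65.
\item Fuller, W. (1987). \emph{Measurement Error Models}. Wiley.
\item Gleser, L. and Hwang, J. (1987). The nonexistence of $100(1-\alpha)\%$ confidence sets of finite expected diameter in errors-in-variables and related models. \emph{Ann. Statist.} 15.
\item Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Lecture Notes in Math.} 1317.
\item Kerov, S. (1998). Interlacing measures. \emph{Amer. Math. Soc. Transl. Ser. 2}, 181.
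\item Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. \emph{NeurIPS}.
\item Ledoit, O. and P\'ech\'e, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. \emph{Probab. Theory Related Fields} 151.
\item Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}. AMS.
\item Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.
\item Marchenko, V. and Pastur, L. (1967). Distribution of eigenvalues for some sets of random matrices. \emph{Math. USSR-Sb.} 1.
\item Moreira, M. (2009). A maximum likelihood method for the incidental parameter problem. \emph{Ann. Statist.} 37.
\item Onatski, A., Moreira, M. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.} 41.
\item Perry, A., Wein, A., Bandeira, A. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.} 46.
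\item Sankaranarayanan, M., Hrytsenko, Y., Rotter, J., Sofer, T. and Mukherjee, R. (2025). Asymptotic inference for constrained regression. arXiv:2512.12953.
\item Vallet, P., Loubaton, P. and Mestre, X. (2012). Improved subspace estimation for multivariate observations of high dimension: the deterministic signals case. \emph{IEEE Trans. Inform. Theory} 58.
\end{list}}

\appendix
\section{Proof of Results}\label{app}

\subsection{Spectral Measure of a Null Vector (Proof of Lemma \ref{lem:null})}\label{app:null}

If $A\bs u=\bs0$, then $\bs x=\hat A\bs u\sim\mathcal N(\bs0,I_q/p)$ is independent of $S=\hat A(I-\bs u\bs u^T)\hat A^T$, and $\hat A\hat A^T=S+\bs x\bs x^T$. For $z<0$, the Sherman--Morrison formula gives
$$\bs u^T(T-z)^{-1}\bs u=-\frac{1-\bs x^T(\hat A\hat A^T-z)^{-1}\bs x}{z}=\frac{-1}{z\{1+\bs x^T(S-z)^{-1}\bs x\}} .$$
Given $S$, the last quadratic form has variance $\mathcal O(1/p)$. By interlacing, its conditional mean is
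$$p^{-1}\Tr(\hat A\hat A^T-z)^{-1}+\mathcal O(1/p)\ \to\ m(z)+(1-\gamma)/z .$$
So the Stieltjes transform of $\hat\rho_{\bs u}$ converges to $m_0$ on $(-\infty,0)$. As $\hat\rho_{\bs u}$ is supported in $[0,L]$ w.h.p., it converges to a probability measure $\rho_0$ with this transform.

The law of $\hat\rho_{\bs u}$ is the same for all unit null vectors. Summing over $p-q$ orthonormal ones gives $(p-q)\E\hat\rho_{\bs u}\le p\,\E\hat\rho$, and hence $(1-\gamma)\rho_0\le\rho$. Positivity of $g$ is proved in Appendix \ref{app:post}, and is not used before then.

\subsection{Coverage (Proof of Proposition \ref{prop:cover})}

Constants in this proof depend only on $(\phi,M)$. Write $G=G_\lambda$, $\Phi=\phi_\lambda(T)$, and
$$\bs b=\hat Ah(T)G\bs v,\qquad D(x)=xh(x)-\mathcal H_\lambda h(x).$$
We have $(I-G\Phi)Q=0$ and $\hat{\bs c}=\hat A\bbeta^*-W\bbeta^*+\eta\bs w$. Therefore, whenever $\mathcal H_\lambda h=\phi_\lambda$,
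\begin{equation}\label{eq:dec}
\bs v^T(\hat\bbeta-\bbeta^*)=\sigma\bs v^T(I-G\Phi)X^+\bs\epsilon+\eta\,\bs b^T\bs w-\big\{\bs b^TW\bbeta^*-\bbeta^{*T}D(T)G\bs v\big\}.
\end{equation}
The chosen $(\lambda,h)$ depends on the data, so we bound the right side uniformly over the allowed range, on the event (\ref{eq:adm}). The last two terms are linear in $h$, so it suffices to treat monomials. For $\lambda$ we use
\begin{equation}\label{eq:sup}
\sup_{0\le\lambda\le M}|Z_\lambda|\le|Z_0|+\int_0^M|\partial_\lambda Z_\lambda|\,d\lambda,\qquad\partial_\lambda G=-G^2 .
\end{equation}
Given $\hat A$, the first two terms of (\ref{eq:dec}) and their $\lambda$-derivatives are centred Gaussian with standard deviation at most $Cs$. They contribute at most $Cs$ to (\ref{eq:L1}).

For the third term assume $\bbeta^*\ne\bs0$. Put $\bs u=\bbeta^*/\|\bbeta^*\|$ and $\bs z=\sqrt p\,W\bs u\sim\mathcal N(\bs0,I_q)$, and condition on $W(I-\bs u\bs u^T)$. Let a dot denote $\sqrt p\,\partial/\partial z_j$, so that $\hat A$ has derivative $\dot A=\bs e_j\bs u^T$. Then $\dot T=\hat A^T\dot A+\dot A^T\hat A$ and
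$$\dot{\bs b}=\dot Ah(T)G\bs v+\hat A\{h(T)\}^{\bs\cdot}G\bs v-\hat Ah(T)G\{\phi(T)\}^{\bs\cdot}G\bs v .$$
Expand the polynomials and sum $\bs e_j^T\dot{\bs b}$ over $j$. A term $B_1\dot AB_2\bs v$ contributes $\Tr(B_1)\,\bs u^TB_2\bs v$. A term $B_1\dot A^TB_2\bs v$ contributes $\bs u^TB_1^TB_2\bs v$, which is bounded. The terms of the first kind add up to $p\,\bs u^TD(T)G\bs v$, because $\sum_{i+l=k-1}t^ix^l=(x^k-t^k)/(x-t)$. Hence, on (\ref{eq:adm}),
\begin{equation}\label{eq:div}
\big|p^{-1/2}\,\mathrm{div}_{\bs z}\bs b-\bs u^TD(T)G\bs v\big|\le C/p .
\end{equation}

Let $[t]$ denote $t$ clipped to $[0,1]$, and define
$$\chi=\big[M+1-\|T\|\big]\cdot\big[2M\lambda_{\min}(Q^T\phi(T)Q)-1\big].$$
This equals one on (\ref{eq:adm}). On its support, $\|T\|\le M+1$ and $\|G\|\le2M$. So $\chi$, $\bs F=\chi\bs b$ and $\partial_\lambda\bs F$, extended by zero, are bounded by $C$ and are $C$-Lipschitz in $\hat A$ for the operator norm. They are therefore $C/\sqrt p$-Lipschitz in $\bs z$. The second-order Stein inequality (Bellec and Zhang, 2021) states that, for Lipschitz $\bs F$,
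$$\E(\bs z^T\bs F-\mathrm{div}\bs F)^2\le\E\|\bs F\|^2+\E\|\nabla\bs F\|_{\mathrm{Frob}}^2 .$$
The right side is at most $C^2(1+q/p)$, and the same holds for $\partial_\lambda\bs F$. On (\ref{eq:adm}), we have $\bs F=\bs b$ and, almost surely, $|\mathrm{div}\bs F-\mathrm{div}\,\bs b|=|\bs b^T\nabla\chi|\le C/\sqrt p$. By (\ref{eq:div}), the third term of (\ref{eq:dec}) is then at most
$$\|\bbeta^*\|\big\{p^{-1/2}|\bs z^T\bs F-\mathrm{div}\bs F|+C/p\big\}$$
in absolute value. Together with (\ref{eq:sup}), this proves (\ref{eq:L1}).

Put $t=s+\|\bbeta^*\|/\sqrt p$. Apply (\ref{eq:L1}) and Markov's inequality to the contrasts $\bs v$ and $\bs u$. Outside an event of probability $a2^{-j}$, either pair $j$ is not admissible or both errors are at most $\kappa_jt$. In the second case $\|\bbeta^*\|\le\|\hat\bbeta^{(j)}\|+\kappa_jt$, which is trivial if $\bbeta^*=\bs0$. If $\kappa_j\le\sqrt p/2$, this gives $t\le2(s+\|\hat\bbeta^{(j)}\|/\sqrt p)$, so (\ref{eq:ci}) covers. A union bound over $j$ finishes the proof. \qed

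\subsection{Length Below the Threshold (Proof of Theorem \ref{thm:main}(a))}\label{app:upper}

It suffices to find one pair $(\phi,M)$, with rational $\phi$, that is admissible w.h.p. Indeed $s=\mathcal O(n^{-1/2})$, and for that pair $\|\hat\bbeta\|\le C(\|X^+\bs y\|+\|\hat{\bs c}\|)=\mathcal O_{\PP}(1)$. We proceed in three steps:
\begin{itemize}
\item choosing the polynomial, which is where $\alpha<\alpha_*$ is used;
\item showing that its compression to $K$ is positive, and finding the limit of $\hat\nu_\lambda$;
\item solving the calibration equation.
\end{itemize}
Admissibility depends only on $(T,K)$ and is unchanged if both are rotated. The law of $T$ is rotation invariant. We may therefore take $K=\{\bs z_1,\dots,\bs z_n\}^\perp$, where the $\bs z_i$ are independent $\mathcal N(\bs0,I_p)$ vectors, independent of $T$.

\medskip\noindent\textbf{Step 1: the polynomial.} For a positive function $\psi$ on $[0,L]$, define
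$$f_\omega=\frac1{\psi+\omega},\quad\zeta(\omega)=\frac1{\alpha\int f_\omega\,d\rho},\quad\Lambda(\omega)=\omega-\zeta(\omega),\quad\mu(\omega)=\frac1{\int f_\omega\,d\rho_0}-\zeta(\omega).$$
Note that $\Lambda'=1-\alpha\zeta^2\int f_\omega^2\,d\rho$. Since $1<\alpha<\alpha_*$, the number $\vartheta=(1-1/\alpha)/(1-1/\alpha_*)$ lies in $(0,1)$. First take $\psi=\psi_0:=1/(1-\vartheta+\vartheta g/\alpha_*)$, with a version of $g$ that takes values in $[0,1/(1-\gamma)]$. Direct calculation gives
$$\int f_0\,d\rho_0=1,\qquad\int f_0\,d\rho=\frac1\alpha,\qquad\int f_0^2\,d\rho=\frac1\alpha-\vartheta(1-\vartheta)\Big(1-\frac1{\alpha_*}\Big)<\frac1\alpha .$$
Hence $\mu(0)=0$, $\Lambda'(0)>0$ and $\mu'(0)=\int f_0^2\,d\rho_0-\alpha\int f_0^2\,d\rho>0$. So for some $0<\omega_0<\frac12\inf\psi_0$,
\begin{equation}\label{eq:open}
\Lambda'>0\text{ on }[-\omega_0,\omega_0],\qquad\mu(-\omega_0)<0<\mu(\omega_0).
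\end{equation}
These strict inequalities persist for any $\psi\ge\frac12\inf\psi_0$ close enough to $\psi_0$ in $L^1(\rho)$. From now on $\psi$ is such a polynomial, with rational coefficients. It is not constant, since a constant would give $\mu>0$ throughout. In the next two steps $G_\lambda$, $\hat\nu_\lambda$ and $\mathcal H_\lambda$ are formed with $\psi$ in place of $\phi$, and $\lambda$ may be negative.

\medskip\noindent\textbf{Step 2: the compression.} For positive definite matrices, limits of the following kind are known (Derezi\'nski et al., 2020). Here $\psi(T)+\lambda$ may be indefinite.

\begin{lemma}\label{lem:comp}
Let $|\omega|\le\omega_0$ and $\lambda=\Lambda(\omega)$. There is $c>0$ such that $Q^T(\psi(T)+\lambda)Q\succeq cI$ w.h.p. Moreover $\hat\nu_\lambda\to f_\omega\rho$.
\end{lemma}

\begin{proof}
Put $F=\zeta(\omega)f_\omega(T)$, so that $\psi(T)+\lambda=\zeta(\omega)(F^{-1}-I)$. Then $\Tr F/n\to1$ and $\Tr F^2/n\to1-\Lambda'(\omega)<1$. Let $\mathcal S$ be the set of unit vectors with $\bs x^TF^{-1}\bs x\le1+\kappa$. For small $t>0$, each of them satisfies $\bs x^T(F^{-1}-t)\bs x\le1+\kappa-t$. By Cauchy--Schwarz, the Gaussian width $w=\E_{\bs z}\sup_{\bs x\in\mathcal S}\bs z^T\bs x$ obeys
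$$\frac{w^2}n\le(1+\kappa-t)\frac{\Tr(F^{-1}-t)^{-1}}n\to(1+\kappa-t)\big\{1+t(1-\Lambda'(\omega))+\mathcal O(t^2)\big\}.$$
Choose $t$, and then $\kappa>0$, so that the limit is below one. By Gordon (1988, Corollary 3.4), a uniformly random subspace of codimension $k$ meets a closed subset of the sphere of width $w<k/\sqrt{k+1}$ with probability at most $3.5\exp\{-(k/\sqrt{k+1}-w)^2/18\}$. So w.h.p.\ $\mathcal S$ is missed by each $K_i=\{\bs z_l:l\ne i\}^\perp$, and hence by $K$. This gives the first claim with $c=\zeta(\omega)\kappa$.

Now let $\lambda'\in J=[\lambda-c/2,\lambda+c/2]$, $B=\psi(T)+\lambda'$ and $G=G_{\lambda'}$. Define $G_{(i)}$ in the same way from $K_i$. With high probability all these matrices have norm at most $2/c$ and trace of order $p$, and each $G_{(i)}-G$ has rank one. Furthermore,
$$I-GB=\sum_{i=1}^n\frac{G_{(i)}\bs z_i\bs z_i^T}{\bs z_i^TG_{(i)}\bs z_i}.$$
To see this, note that both sides vanish on $K$. Both fix each $G_{(i)}\bs z_i$, because $GBG_{(i)}=G$, $G\bs z_i=\bs0$ and $\bs z_l^TG_{(i)}=\bs0^T$ for $l\ne i$. These vectors and $K$ span $\R^p$.

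Multiply by $T^j$ and take traces. Since $\bs z_i$ is independent of $(T,G_{(i)})$, the Hanson--Wright inequality replaces each quadratic form by its trace, with error $o_{\PP}(p)$ uniformly in $i$. We obtain
\begin{equation}\label{eq:sd}
\int x^j\,d\hat\rho=\int x^j\{\psi+\hat\omega(\lambda')\}\,d\hat\nu_{\lambda'}+o_{\PP}(1),\qquad\hat\omega(\lambda')=\lambda'+\frac n{\Tr G_{\lambda'}} .
\end{equation}
The function $\hat\omega$ is increasing, uniformly bounded and uniformly Lipschitz on $J$, and $0\le\hat\nu_{\lambda'}\le(2/c)\hat\rho$.

From any subsequence extract one along which, almost surely, these bounds eventually hold, $\hat\rho\to\rho$, and the errors in (\ref{eq:sd}) vanish for all $j$ and all $\lambda'$ in a countable dense set containing $\lambda$. Fix a realization, and pass to a further subsequence on which $\hat\omega$ converges uniformly to some $\bar\omega$. Every limit $\nu$ of $\hat\nu_{\lambda'}$ satisfies $(\psi+\bar\omega(\lambda'))\nu=\rho$ and $0\le\nu\le(2/c)\rho$. Hence $\psi+\bar\omega(\lambda')\ge c/2$ on the support of $\rho$, and $\nu=f_{\bar\omega(\lambda')}\rho$. Comparing total masses gives $\Lambda(\bar\omega(\lambda'))=\lambda'$.

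Since $\bar\omega$ is increasing and Lipschitz, it follows that $\Lambda'(\bar\omega(\lambda))>0$. The function $\Lambda$ is convex on $(-\min_{\mathrm{supp}\rho}\psi,\infty)$, because the harmonic mean is concave. It therefore takes the value $\lambda$ at only one point of positive slope. So $\bar\omega(\lambda)=\omega$, which identifies the limit.
\end{proof}

\noindent\textbf{Step 3: calibration.} Let $\lambda=\Lambda(\omega)$ range over $J_0=[\Lambda(-\omega_0),\Lambda(\omega_0)]$. By Lemma \ref{lem:comp} at $-\omega_0$, w.h.p.\ $\|G_\lambda\|$ is uniformly bounded on $J_0$, so the coefficients of $\mathcal H_\lambda$ are uniformly Lipschitz in $\lambda$. By Lemma \ref{lem:comp} they then converge uniformly on $J_0$. Substituting $\rho$ and $f_\omega\rho$ in (\ref{eq:cal}), the limit operator is
$$h\mapsto(\psi+\omega)\,\mathcal L(hf_\omega),\qquad\mathcal Lk(x)=(x-\gamma)k(x)-\int t\,\frac{k(x)-k(t)}{x-t}\,d\rho(t).$$
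For complex $z\notin[0,L]$, the value $m_0(z)$ is finite and nonzero, and (\ref{eq:m0}) gives
$$\mathcal L\Big(\frac1{x-z}\Big)=1-\frac1{m_0(z)(x-z)} .$$
The right side has $\rho_0$-integral zero. Differentiating in $z$ and using partial fractions, we obtain two facts about any proper rational function $k$ with poles off $[0,L]$. First, $\int\mathcal Lk\,d\rho_0=0$. Second, $\mathcal Lk$ has the same poles as $k$, with the same orders, so $\mathcal Lk=0$ only if $k=0$.

Let $d=\deg\psi$. Consider the linear map $(h,\mu)\mapsto(\psi+\omega)\mathcal L(hf_\omega)+\mu$, from pairs with $\deg h<d$ and $\mu\in\R$ to polynomials of degree at most $d$. If the image is zero, integrating against $f_\omega\rho_0$ gives $\mu=0$, and then $h=0$. Both spaces have dimension $d+1$, so the map is invertible. The same integration shows that the preimage of $\psi+\lambda=\psi+\omega-\zeta(\omega)$ has second component $\mu(\omega)$.

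It follows that w.h.p.\ the equation $\mathcal H_\lambda h+\mu=\psi+\lambda$ has a unique solution $(\hat h_\lambda,\hat\mu_\lambda)$ for every $\lambda\in J_0$. This solution is continuous in $\lambda$ and converges uniformly to the limiting one. By (\ref{eq:open}), w.h.p.\ $\hat\mu_\lambda$ changes sign and so vanishes somewhere in $J_0$.

Finally take $\phi=\psi+\lambda_0$, with $\lambda_0$ rational and slightly below $\Lambda(-\omega_0)$. For $M$ large enough, $(\phi,M)$ is admissible w.h.p. \qed

\subsection{The Posterior Distribution of a Null Vector}\label{app:post}

Both lower bounds rest on one fact: given $\hat A$, a null vector of $A$ is about as uncertain as a Gaussian vector with covariance $g(T)/p$.

Put $p_0=p-q$. Fix a subspace $N_0\subset\ker A_0$ of dimension $p_0$ and a unit vector $\bs u_0\in N_0$. Let $A=UA_0V$ be uniformly oriented, let $\Pi$ be the projector onto $V^TN_0$, and let $\bs u=V^T\bs u_0$. Then $\bs u$ is uniform on the sphere. Given $(A,\Pi,\hat A)$, it is uniform on the unit sphere of the range of $\Pi$. Let $\ell$ be the density of $\bs u$ given $\hat A$, with respect to the uniform probability measure.

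\begin{lemma}\label{lem:equi}
We have $\ell\le\exp(C_0p\|\hat A\|)$. For each $\varepsilon>0$ there is $\delta>0$, not depending on $p$, such that $\ell(\bs x)\le e^{\varepsilon p}\ell(\bs x')$ whenever $\|T\|\le L$ and $\mathcal W_1(\hat\rho_{\bs x},\hat\rho_{\bs x'})\le\delta$.
\end{lemma}

\begin{proof}
Let the columns of $Q_{\bs x}$ be an orthonormal basis of $\bs x^\perp$. Given $\bs u=\bs x$, we have $V=\bs u_0\bs x^T+Q_{\bs u_0}V_1Q_{\bs x}^T$ with $V_1$ Haar. Put $A_1=A_0Q_{\bs u_0}$. By Bayes' rule,
$$\ell(\bs x)\propto\exp H(\hat AQ_{\bs x}),\qquad H(B)=\log\E\exp\{p\,\Tr(B^TUA_1V_1)\}.$$
The function $H$ depends only on the vector of singular values of $B$. In that vector it is convex and invariant under signed permutations.

Let $\bs s$ and $\bs s'$ be the decreasing singular values of $\hat AQ_{\bs x}$ and $\hat AQ_{\bs x'}$, and put $\Delta=\max_k|\sum_{i\le k}(s_i-s_i')|$. Then $\bs s$ is weakly majorized by $\bs s'+\Delta\bs e_1$, so it is a convex combination of signed permutations of that vector. As $\|A_1\|\le C_0$,
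$$H(\bs s)\le H(\bs s'+\Delta\bs e_1)\le H(\bs s')+C_0p\Delta .$$
Let $\hat s_i$ be the singular values of $\hat A$, and put $\xi_{\bs x}=\sum_i1_{[s_i,\hat s_i)}$. By interlacing, $0\le\xi_{\bs x}\le1_{[0,\|\hat A\|]}$. Since $\sum_{i\le k}s_i=\min_{t\ge0}\{kt+\sum_i(s_i-t)_+\}$,
\begin{equation}\label{eq:kyfan}
\Delta\le\sup_{t\ge0}\Big|\int_t^\infty\{\xi_{\bs x}(y)-\xi_{\bs x'}(y)\}\,dy\Big| .
\end{equation}
In particular $\Delta\le\|\hat A\|$. This gives the first claim, because $\ell$ integrates to one.

By Cramer's rule, $z\,\bs x^T(T+z)^{-1}\bs x=\prod_i(s_i^2+z)/(\hat s_i^2+z)$. Taking logarithms,
$$\int\frac{2y}{y^2+z}\,\xi_{\bs x}(y)\,dy=-\log\int\frac z{t+z}\,d\hat\rho_{\bs x}(t),\qquad z\ge1 .$$
When $\|T\|\le L$, the right side is Lipschitz in $\hat\rho_{\bs x}$ for $\mathcal W_1$. The functions $2y/(y^2+z)$, $z\ge1$, span a dense subspace of $L^1[0,\sqrt L]$. Indeed, a bounded function orthogonal to all of them has all odd moments zero, and so vanishes. The indicators $1_{[t,\sqrt L]}$ form a compact subset of this $L^1$ space. Each of them is thus within $\varepsilon/(2C_0)$ of one of finitely many fixed linear combinations of these functions. Now (\ref{eq:kyfan}) gives $\Delta\le\varepsilon/(2C_0)+C_\varepsilon\mathcal W_1(\hat\rho_{\bs x},\hat\rho_{\bs x'})$, and the second claim follows.
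\end{proof}

\noindent\textbf{Positivity of $g$.} For a projector $P$ of rank $bp$ and $t<b$, the set $\{\|P\bs x\|^2\le t\}$ has uniform measure at most $(et/b)^{bp/2}$ (Dasgupta and Gupta, 2003, Lemma 2.2). Let $B$ be a $\rho$-continuity set in $[0,\infty)$, and suppose $\rho_0(B)<t<b=\rho(B)$. Then $\hat\rho_{\bs u}(B)\le t$ w.h.p. The first bound of Lemma \ref{lem:equi} forces $C_0\sqrt L+\frac b2\log(et/b)\ge0$. So every continuity set of positive $\rho$-mass satisfies
$$\rho_0(B)\ge\rho(B)\exp\{-1-2C_0\sqrt L/\rho(B)\}.$$
This extends to Borel sets by approximation, since $\rho_0\le\rho/(1-\gamma)$. Hence $g>0$ almost everywhere, which completes the proof of Lemma \ref{lem:null}.

\medskip
Consider partitions of $[0,\infty)$ into finitely many intervals $B_k$ of positive $\rho$-mass whose nonzero endpoints are not atoms of $\rho$. Let $\bar g$ equal $\bar g_k=\rho_0(B_k)/\rho(B_k)$ on $B_k$. Then $0<\bar g\le1/(1-\gamma)$, and $\bar g$ can be made arbitrarily close to $g$ in $L^1(\rho)$. By Jensen's inequality,
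\begin{equation}\label{eq:jensen}
\sum_k\rho_0(B_k)^2/\rho(B_k)\le\alpha_* .
\end{equation}
Put $P_k=1_{B_k}(T)$, $d_k=\Tr P_k$ and $\Gamma=\bar g(T)$. The direction of a $\mathcal N(\bs0,\Gamma)$ vector has density
$$\ell_\Gamma(\bs x)=(\det\Gamma)^{-1/2}(\bs x^T\Gamma^{-1}\bs x)^{-p/2}.$$
By Lemma \ref{lem:null}, $\bs u^T\Gamma^{-1}\bs u\to\sum_k\rho_0(B_k)/\bar g_k=1$ in probability.

\begin{lemma}\label{lem:dom}
Let $\varepsilon>0$. If $\|\bar g-g\|_{L^1(\rho)}$ is small enough, then $\ell(\bs u)\le e^{\varepsilon p}\ell_\Gamma(\bs u)$ w.h.p.
\end{lemma}

\begin{proof}
Take $\delta$ from Lemma \ref{lem:equi} for $\varepsilon/4$, and suppose $L\|\bar g-g\|_{L^1(\rho)}<\delta/2$. Let
$$S=\{\bs x:\mathcal W_1(\hat\rho_{\bs x},\rho_0)\le\delta/2,\ |\log(\bs x^T\Gamma^{-1}\bs x)|\le\varepsilon/4\}.$$
Then $\bs u\in S$ w.h.p. For $\bs x\sim\ell_\Gamma$, the law of large numbers gives $\hat\rho_{\bs x}\to\bar g\rho$ and $\bs x^T\Gamma^{-1}\bs x\to1$. So $\int_S\ell_\Gamma\ge1/2$ w.h.p. On $S$, each of $\ell$ and $\ell_\Gamma$ varies by a factor of at most $e^{\varepsilon p/4}$. Hence w.h.p.
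$$1\ge\int_S\frac{\ell}{\ell_\Gamma}\,\ell_\Gamma\ge\frac12e^{-\varepsilon p/2}\,\frac{\ell(\bs u)}{\ell_\Gamma(\bs u)},$$
which proves the lemma.
\end{proof}

\subsection{Impossibility Above the Threshold (Proof of Theorem \ref{thm:main}(b))}\label{app:lower}

We compare the model with one in which a null vector of $A$ is planted inside $K$.

Fix $\delta>0$ with $\alpha_*+2\delta<\alpha$. For an $\varepsilon$ chosen below, take a partition from Lemma \ref{lem:dom}. Let $\mathcal G$ be the event that $\ell(\bs u)\le e^{\varepsilon p}\ell_\Gamma(\bs u)$ and that, for all $k$,
\begin{equation}\label{eq:good}
\Big|\frac{d_k}p-\rho(B_k)\Big|+\Big|\|P_k\bs u\|^2-\rho_0(B_k)\Big|+\Big|\frac{\Tr(P_k\Pi)}{p_0}-\rho_0(B_k)\Big|\le t_p .
\end{equation}
Note that $\Tr(P_k\Pi)/p_0=\E[\|P_k\bs u\|^2\mid\Pi,\hat A]$. By Lemmas \ref{lem:null} and \ref{lem:dom}, $\PP(\mathcal G)\to1$ if $t_p\to0$ slowly enough.

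\medskip\noindent\textbf{Step 1: reduction to an overlap.} Let $\PP_{\bs x}$ be the law given $\bs u=\bs x$, as described in the proof of Lemma \ref{lem:equi}. If $\bs x\in K$, then $X\bs x=\bs0$ and $A\bs x=\bs0$ under $\PP_{\bs x}$. The data therefore have the same law at every $\bbeta^*=t\bs x$, $t\in\R$. If also $\bs v^T\bs x\ne0$, coverage as $t\to\infty$ shows that $\mathcal U=\{\mathcal C'\text{ is unbounded}\}$ has $\PP_{\bs x}(\mathcal U)\ge1-a$. This applies to almost every $\bs x$ under the uniform law $\pi_K$ on the unit sphere of $K$.

Let $\varphi$ be the density of $W$, and define
$$\tilde\ell(\bs x\mid Y)=\frac{\E_{\bs x}[\varphi(Y-A)\,1_{\mathcal G}(\bs x,\Pi,Y)]}{\E\,\varphi(Y-A)},\qquad Z=\int\tilde\ell(\bs x\mid\hat A)\,d\pi_K(\bs x).$$
By rotational invariance, $\PP_{\bs x}(\mathcal G)=\PP(\mathcal G)$ for all $\bs x$. At $\bbeta^*=\bs0$, the pair $(\bs y,\hat{\bs c})$ is independent noise. Thus
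\begin{equation}\label{eq:cs}
1-a-o(1)\le\int\PP_{\bs x}(\mathcal U\cap\mathcal G)\,d\pi_K(\bs x)=\E[Z1_{\mathcal U}]\le\{\PP(\mathcal U)\,\E Z^2\}^{1/2}.
\end{equation}
The inner product of two independent uniform unit vectors in $\R^d$ has density $\mathsf f_d(r)=\mathsf c_d(1-r^2)^{(d-3)/2}$, where $\mathsf c_d/\sqrt d\to1/\sqrt{2\pi}$. By invariance, $\E[\tilde\ell(\bs x\mid\hat A)\tilde\ell(\bs x'\mid\hat A)]=\Xi(\bs x^T\bs x')$ for some function $\Xi$. Therefore $\E Z^2=\int\Xi\,\mathsf f_{p-n}$.

Let $(\bs u',\Pi')$ be a conditionally independent copy of $(\bs u,\Pi)$ given $\hat A$, with corresponding event $\mathcal G'$, and put $r=\bs u^T\bs u'$. On $\mathcal G\cap\mathcal G'$, the overlap $r$ has sub-density $\Xi\,\mathsf f_p$. Hence
\begin{equation}\label{eq:second}
\E Z^2=\frac{\mathsf c_{p-n}}{\mathsf c_p}\,\E\big[(1-r^2)^{-n/2}1_{\mathcal G\cap\mathcal G'}\big],\qquad\frac{\mathsf c_{p-n}}{\mathsf c_p}\to\sqrt{1-1/\alpha}.
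\end{equation}
In bounding this expectation, we may replace $\ell$ by $e^{\varepsilon p}\ell_\Gamma$ while retaining the restrictions (\ref{eq:good}) on $d_k$ and $\|P_k\bs u\|$. Under $\ell_\Gamma$, given the norms $\|P_k\bs u\|$, the vectors $P_k\bs u$ are independent and uniform on their spheres. We split the expectation at a small level $r_0\in(0,1)$.

\medskip\noindent\textbf{Step 2: overlaps $|r|>r_0$.} Make this replacement for both $\bs u$ and $\bs u'$, and condition on $\hat A$ and the norms. Then $r=\sum_kw_kr_k$, where $w_k=\|P_k\bs u\|\|P_k\bs u'\|$, $\sum_kw_k\le1$, and the $r_k\sim\mathsf f_{d_k}$ are independent. Put $d_*=(\sum_kw_k^2/d_k)^{-1}$. By (\ref{eq:jensen}) and (\ref{eq:good}), $p/d_*\le\alpha_*+o(1)$. For every integer $j\ge1$, Jensen's inequality and Cauchy--Schwarz give
$$r^{2j}\le\Big(\sum_kw_k|r_k|^j\Big)^2\le\frac1{d_*}\sum_kd_kr_k^{2j}.$$
Summing with weights $1/j$ yields $(1-r^2)^{-d_*}\le\prod_k(1-r_k^2)^{-d_k}$. Fix $\theta\in(\alpha_*/\alpha,1)$. Conditionally,
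$$\E(1-r^2)^{-\theta d_*/2}\le\prod_k\frac{\mathsf c_{d_k}}{\mathsf c_{(1-\theta)d_k}}=\mathcal O(1).$$
Eventually $\theta d_*-n\ge c_1p$, where $c_1=\frac12(\theta/\alpha_*-1/\alpha)>0$. So these overlaps contribute at most
\begin{equation}\label{eq:large}
\mathcal O(1)\,e^{2\varepsilon p}(1-r_0^2)^{c_1p/2}.
\end{equation}

\noindent\textbf{Step 3: overlaps $|r|\le r_0$.} Let $\mathcal B=\{\bs u^T\Pi'\bs u>(\alpha_*+\delta)p_0/p\}$. Condition on $(\hat A,\Pi')$, make the replacement for $\bs u$ only, and condition on its block norms. By (\ref{eq:jensen}) and (\ref{eq:good}), the mean of $\bs u^T\Pi'\bs u$ is
$$\sum_k\|P_k\bs u\|^2\,\frac{\Tr(P_k\Pi')}{d_k}\le\{\alpha_*+o(1)\}\frac{p_0}p .$$
A sphere of radius $b$ in $\R^d$ satisfies a logarithmic Sobolev inequality with constant $b^2/(d-2)$, and this inequality tensorizes (Ledoux, 2001, Chapter 5). Here every such constant is eventually at most $2/\{(1-\gamma)p\}$, and $\bs u^T\Pi'\bs u$ is $2$-Lipschitz. Hence $\PP(\mathcal B\cap\mathcal G\cap\mathcal G')\le e^{\varepsilon p-c_2p}$ for large $p$, where $c_2>0$ depends only on $\gamma$ and $\delta$. The contribution of $\mathcal B$ is at most
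\begin{equation}\label{eq:bad}
(1-r_0^2)^{-n/2}e^{\varepsilon p-c_2p}.
\end{equation}

Off $\mathcal B$ we use the true law and drop the events $\mathcal G,\mathcal G'$. Given $(\hat A,\bs u,\Pi')$, we have $r=(\bs u^T\Pi'\bs u)^{1/2}r'$ with $r'\sim\mathsf f_{p_0}$. The even moments of $\sqrt{p_0}\,r'$ are at most those of a standard normal, so $\E\exp(tp_0r'^2/2)\le(1-t)^{-1/2}$ for $0\le t<1$. Also $(1-r^2)^{-n/2}\le\exp[nr^2/\{2(1-r_0^2)\}]$ when $|r|\le r_0$. The remaining contribution is therefore at most
\begin{equation}\label{eq:small}
\Big(1-\frac{n(\alpha_*+\delta)}{p(1-r_0^2)}\Big)^{-1/2}.
\end{equation}

\noindent\textbf{Step 4: conclusion.} The constants $c_1,c_2$ do not depend on $\varepsilon$ or $r_0$. First choose $r_0$ so that $(\alpha_*+\delta)/(1-r_0^2)\le\alpha_*+2\delta$ and $-\log(1-r_0^2)\le c_2$. Then choose $\varepsilon$ so small that (\ref{eq:large}) and (\ref{eq:bad}) tend to zero. By (\ref{eq:second}) and (\ref{eq:small}),
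$$\limsup\E Z^2\le\sqrt{\frac{\alpha-1}{\alpha-\alpha_*-2\delta}} .$$
Insert this in (\ref{eq:cs}) and let $\delta\to0$. \qed

\subsection{Gaussian Designs (Proof of Corollary \ref{cor:gauss})}

At $\Sigma=I_p$, the space $K$ is uniformly distributed and independent of $T$, and $\|X^+\|=\mathcal O_{\PP}(n^{-1/2})$. The first claim thus follows from Appendix \ref{app:upper}.

For the second, draw $(A,\bs u)$ as in Appendix \ref{app:post}, and take $\Sigma=I-\bs u\bs u^T$. As before, $\mathcal C'$ is unbounded with probability at least $1-a$ under this mixture. By invariance, $\bs u$ given $X$ has law $\pi_K$. The law of $X$ is invariant under right rotations, and $XX^T$ is Wishart with $p-1$ degrees of freedom instead of $p$. So the likelihood ratio $Z_X$ of $X$, relative to $\Sigma=I_p$, is proportional to $\det(XX^T)^{-1/2}$. By Bartlett's decomposition,
$$\E Z_X^2=\prod_{k=p-n+1}^p\frac{\E\chi_k^{-2}}{(\E\chi_k^{-1})^2}=\prod_{k=p-n+1}^p\Big\{1+\frac1{2k}+\mathcal O(k^{-2})\Big\}\to(1-1/\alpha)^{-1/2}.$$
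The value (\ref{eq:second}) does not depend on $X$. Applying (\ref{eq:cs}) with $Z_XZ$ in place of $Z$ gives the bound on average over $A\in\mathcal A$, and hence for the supremum. \qed

\subsection{Independent Entries (Proof of Proposition \ref{prop:ex})}

The limit $\rho$ depends only on $\gamma$ and the limiting spectrum of $A_0$. It is therefore a Marchenko--Pastur law, and $m=m(z)$ solves $z=-1/m+\gamma/(1-\varrho+m)$. At $z_0=\gamma-1/\varrho<0$, this gives $m(z_0)=\varrho$ and $m'(z_0)=\varrho^2/(1-\gamma\varrho^2)$. The measure $d\rho(x)/\{\varrho(x-z_0)\}$ has Stieltjes transform
$$\frac{m-\varrho}{\varrho(z-z_0)}=\Big(\frac1m-\frac{\gamma\varrho}{1-\varrho+m}\Big)^{-1}=m_0(z).$$
Hence $g(x)=1/\{\varrho(x-z_0)\}$ and $\alpha_*=m'(z_0)/\varrho^2$. \qed

\subsection{Minimax Risk (Proof of Theorem \ref{thm:risk})}

The right side of (\ref{eq:R}) is concave and increasing in $R$, positive at zero and at most $\tau^2$. So the positive solution is unique. Let $\bar R$ be the solution with a step function $\bar g$ from Appendix \ref{app:post} in place of $g$. The integrand is $\tau^2$-Lipschitz in $g$, so uniqueness gives $\bar R\to R$ as $\bar g\to g$ in $L^1(\rho)$.

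\medskip\noindent\textbf{Upper bound.} Take any sequence $(A,\bbeta^*)$ in the parameter set. If $\bs c\ne\bs0$, then in a basis of $\bs c^\perp$ the matrix $\hat A_c$ follows model (\ref{eq:model}) with $q-1$ rows. In all cases its mean annihilates $\bbeta^*$, and it differs from $\hat A$ by rank at most one. Let $P_k$ and $d_k$ now refer to $\hat A_c^T\hat A_c$. The calculation in Appendix \ref{app:null} gives $d_k/p\to\rho(B_k)$ and $\|P_k\bbeta^*\|^2=\|\bbeta^*\|^2\rho_0(B_k)+o_{\PP}(1)$.

Under the prior $\mathcal N(\bs0,\tau^2\Gamma/p)$, the posterior given $(X,\bs y)$ is $\mathcal N(\hat\bbeta_{\bar g},\Omega)$, where
$$\Omega=\big(X^TX/\sigma^2+p\,\Gamma^{-1}/\tau^2\big)^{-1},\qquad\|\Omega\|\le\frac{\tau^2}{(1-\gamma)p}.$$
Given $\Gamma$, the risk of $\hat\bbeta_{\bar g}$ is a constant plus the quadratic form $\E_X\|(I-\Omega X^TX/\sigma^2)\bbeta^*\|^2$. This form is invariant under rotations within the range of each $P_k$. It therefore equals $\sum_kb_k\|P_k\bbeta^*\|^2$, with $b_k\ge0$ uniformly bounded. Averaging the risk over the Gaussian prior gives $\E[\Tr\,\Omega\mid\Gamma]$. Hence
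$$\E\big[\|\hat\bbeta_{\bar g}-\bbeta^*\|^2\mid\Gamma\big]=\E[\Tr\,\Omega\mid\Gamma]+\sum_kb_k\big(\|P_k\bbeta^*\|^2-\tau^2\bar g_kd_k/p\big).$$
By Marchenko and Pastur (1967), the Stieltjes transform of the spectrum of $(p\Omega)^{-1}$ converges to a solution of
$$\tilde m(z)=\int\Big(\frac1{\tau^2\bar g}-z+\frac1{\alpha\{\sigma^2+\tilde m(z)\}}\Big)^{-1}d\rho .$$
This spectrum is bounded below by $(1-\gamma)/\tau^2$, so we may put $z=0$ and obtain $\E\,\Tr\,\Omega\to\bar R$. The risk is thus at most $\bar R+o(1)$, with equality if $\|\bbeta^*\|\to\tau$. The sequence was arbitrary, so the upper bound is uniform.

\medskip\noindent\textbf{Lower bound.} Draw $(A,\bs u)$ as in Appendix \ref{app:post}. Put $\bbeta^*=t\bs u$, with $t$ independent and uniform on $[\tau(1-1/p),\tau]$. Then $\bs c=\bs0$. Fix $\varepsilon>0$ and take $\bar g$ as in Lemma \ref{lem:dom}.

Let $\pi$ be the density of $\bbeta^*$ given $\hat A$, and let $\pi_\Gamma$ be that of $\mathcal N(\bs0,\tau^2\Gamma/p)$. Put $\theta=\bs u^T\Gamma^{-1}\bs u$, which lies between two positive constants and tends to one. Under $\pi_\Gamma$, given the direction $\bs u$, the variable $p\theta\|\bbeta^*\|^2/\tau^2$ is $\chi^2_p$. Polar coordinates and Stirling's formula give
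$$\frac1p\log\frac{\pi(\bbeta^*)}{\pi_\Gamma(\bbeta^*)}=\frac1p\log\frac{\ell(\bs u)}{\ell_\Gamma(\bs u)}+\frac{\theta-1-\log\theta}2+\mathcal O\Big(\frac{\log p}p\Big).$$
The first term is at most $\varepsilon$ w.h.p. By Lemma \ref{lem:equi}, it is always at most $C_0\|\hat A\|+\mathcal O(1)$, which is uniformly integrable. So $\E\,\mathrm{KL}(\pi\,\|\,\pi_\Gamma)\le\varepsilon p+o(p)$.

Both priors are updated with the same likelihood of $(X,\bs y)$. By the chain rule, the expected divergence of the true posterior from $\mathcal N(\hat\bbeta_{\bar g},\Omega)$ is also at most $\varepsilon p+o(p)$. The Donsker--Varadhan inequality with linear test functions bounds the squared distance between their means by $2\|\Omega\|$ times this divergence. The true posterior mean $\bar\bbeta$ therefore satisfies
$$\E\|\bar\bbeta-\bbeta^*\|^2=\E\|\hat\bbeta_{\bar g}-\bbeta^*\|^2-\E\|\hat\bbeta_{\bar g}-\bar\bbeta\|^2\ge\bar R-\frac{2\tau^2\varepsilon}{1-\gamma}-o(1).$$
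The minimax risk is at least this Bayes risk. Letting $\bar g\to g$ and then $\varepsilon\to0$ completes the proof. \qed

\end{document}
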